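\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mmse}{\mathrm{mmse}}

\begin{document}
\title{Maximum-likelihood deconvolution is all or nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum-likelihood deconvolution is a projection with respect to the entropic optimal transport distance. We determine what this projection does in high dimension, for every prior and every sample size $n$. It denoises an observation as the Bayes rule would if the density of the data at that point exceeds $1/n$ times the peak of the noise density, and otherwise it leaves the observation unchanged. For product and log-concave priors, the logarithm of the sample size that it requires is therefore the entropic transport cost itself.
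\end{abstract}

\section{Introduction}

Nonparametric maximum likelihood~\cite{Rob50,KieWol56} is a standard way of learning a distribution from noisy observations, and plugging its output into Bayes' formula is a standard way of denoising them~\cite{JiaZha09,SahGun20}. Rigollet and Weed~\cite{RigWee18} showed that this estimator is an entropic optimal transport projection of the data, which gave a statistical rationale for the use of such projections in machine learning~\cite{GenPeyCut18}. This rationale is only as strong as the guarantees for maximum likelihood, and those treat the dimension $d$ as fixed. They are void when the sample size $n$ is merely exponential in $d$, and they do not say whether the estimator then works or fails.

This paper answers that question, with no assumption on the law of the signal $X$ and no relation between $n$ and $d$. Call an observation $Y$ \emph{covered} if the density of the data at $Y$ exceeds $1/n$ times the maximum of the noise density. For standard Gaussian noise, we prove that maximum likelihood applies the Bayes rule to the covered observations and does nothing to the others. The mean squared error of this description is $O(\sqrt d\log d)$, to be compared with $d$ for the noise. An explicit formula for the risk follows. For product or log-concave signals, it has a sharp transition at
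\[
\log n=\frac d2+I(X;Y)\,,
\]
which is the entropic transport cost between the laws of $X$ and $Y$.

We then give three extensions. First, the term $d/2$ is a defect of the likelihood: flattening the transport cost near zero removes it and saves an exponential factor in sample size. Second, the dichotomy holds for a broad class of noise distributions, and for the one-dimensional marginals of the posterior as well as its mean. Third, the optimal value of the projection can be computed for arbitrary data, with no model at all.

\section{Entropic optimal transport}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $C$ is a universal constant that may change from line to line. We write $\mu F$ or $\mu[F]$ for $\int F\dd\mu$, and we set
\[
k(z)=e^{-\|z\|^2/2}\,,\qquad g*P(y)=\int g(y-x)\dd P(x)\,.
\]

\begin{defin}
The \emph{entropic optimal transport distance} between probability measures $\mu$ and $\nu$ on $\R^d$ is
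\[
W(\mu,\nu)=\inf_\gamma\int\tfrac12\|x-y\|^2\dd\gamma(x,y)+I(\gamma)\,,
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$ and $I(\gamma)$ is the mutual information of $\gamma$.
\end{defin}

We have set the regularization parameter to one, and we do the same with the noise variance below. Any other common value is obtained by rescaling.

Let $\nu_n$ be the empirical measure of points $Y_1,\dots,Y_n$. Theorem~1 of~\cite{RigWee18} and its proof, applied to the class of all probability measures, give
\begin{equation}\label{eq:RW}
\min_P W(P,\nu_n)=\min_P\ -\nu_n\log(k*P)\,,
\end{equation}
with the same minimizers on both sides. Let $\hat P$ be any minimizer, chosen measurably, and put $\hat p=k*\hat P$. The optimal coupling of $\hat P$ and $\nu_n$ and its conditional mean given $y$ are
\begin{equation}\label{eq:plan}
\dd\hat\gamma(x,y)=\frac{k(y-x)}{\hat p(y)}\dd\hat P(x)\dd\nu_n(y)\,,\qquad \hat T(y)=y+\nabla\log\hat p(y)\,.
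\end{equation}

Entropic transport between two fixed measures can be estimated at the parametric rate~\cite{GenChiBac19,MenNil19,RigStr22}, with constants that grow with the dimension or with the diameter of the supports. The value~\eqref{eq:RW} is also the plug-in estimator of the rate-distortion function in Lagrangian form. It is consistent~\cite{HarKon08}, and its error for subgaussian data is $O(n^{-1/2})$ with a constant that depends on $d$~\cite{YanEckNut23}. None of these results identifies the sample size at which the projection starts to be useful.

\section{Deconvolution}

Let $P^*$ be an arbitrary probability measure on $\R^d$. We observe
\begin{equation}\label{eq:model}
Y_i=X_i+Z_i\,,\qquad i=1,\dots,n\,,
\end{equation}
where the $X_i\sim P^*$ and the $Z_i\sim\mathcal N(0,I_d)$ are all independent. A generic triple is denoted by $(X,Y,Z)$. The law $\nu$ of $Y$ has density $(2\pi)^{-d/2}p$, where $p=k*P^*$. Put
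\[
s=\nabla\log p\,,\qquad \ell=-\log p\ge 0\,.
\]
By Tweedie's formula, $\E[Z\mid Y]=-s(Y)$. The Bayes estimator of $X$ is thus $T^*(y)=y+s(y)$, and its risk is $\mmse=d-\nu\|s\|^2$. The joint law of $(X,Y)$ has density $k(y-x)/p(y)$ with respect to $P^*\otimes\nu$, so it is the optimal coupling of these measures and
\begin{equation}\label{eq:cost}
W(P^*,\nu)=\frac d2+I(X;Y)=\E\,\ell(Y)\,.
\end{equation}

By~\eqref{eq:RW}, $\hat P$ is the nonparametric maximum-likelihood estimator (MLE) of $P^*$. The map $\hat T$ is the associated empirical Bayes rule, and its risk is
\[
R_n=\frac1n\sum_{i=1}^n\E\|\hat T(Y_i)-X_i\|^2\,.
\]

Jiang and Zhang~\cite{JiaZha09} proved that $\hat T$ approaches $T^*$ at a nearly parametric rate when $d=1$. This was extended to every fixed dimension in~\cite{SahGun20,SolGunSen25}, and recent work on the multivariate MLE includes~\cite{GhoGunMuk26,HanSheWu26}. Even for a point mass, the bounds of~\cite{SahGun20} contain a factor $(\log n)^d/n$, which is small only if $\log n\gtrsim d\log d$.

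The closest results we know in the regime $\log n\asymp d$ come from statistical physics. Biroli and M\'ezard~\cite{BirMez24} study kernel density estimators, and Biroli et al.~\cite{BirBonBor24} give an entropy criterion for a diffusion model to collapse onto its training set. Both concern explicit sums of independent terms, as does the soft-covering lemma~\cite{HanVer93}. The MLE is defined only implicitly, and it is evaluated here at the points to which it was fitted.

\section{Maximum-likelihood deconvolution is all or nothing}

\begin{defin}
A point $y$ is \emph{covered} if $np(y)>1$, that is, if $\ell(y)<\log n$. The \emph{thresholded Bayes rule} is
\[
T_n(y)=\begin{cases}T^*(y)&\text{if $y$ is covered,}\\ y&\text{otherwise.}\end{cases}
\]
\end{defin}

Our main result identifies the empirical Bayes rule with this deterministic map.

\begin{thm}\label{thm:main}
In the model~\eqref{eq:model}, for every $P^*$, every $n\ge1$ and every $d\ge2$,
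\[
\frac1n\sum_{i=1}^n\E\|\hat T(Y_i)-T_n(Y_i)\|^2\le C\sqrt d\,\log d\,.
\]
\end{thm}

The transport formulation explains the threshold. The candidate $P=\nu_n$ with the identity coupling has no transport cost and pays $\log n$ in mutual information. The candidate $P^*$ pays about~\eqref{eq:cost}, of which $\ell(y)$ is the share of the observation $y$. Theorem~\ref{thm:main} says that the projection takes the cheaper option separately at each observation.

The theorem concerns the error per coordinate as $d$ grows. It does not replace the fixed-dimensional rates quoted above, and we do not claim that its error term is optimal. It does determine the risk to first order.

\begin{cor}\label{cor:risk}
For every $P^*$, $n$ and $d$,
\[
\Big|R_n-\mmse-\E\big[\|s(Y)\|^2\1\{\ell(Y)\ge\log n\}\big]\Big|\le Cd^{3/4}\sqrt{\log d}\,.
\]
In particular, let $P^*=\pi^{\otimes d}$, where $\pi$ has finite variance. Denote by $\iota$, $\rho$ and $v$ the values of $I(X;Y)$, $\mmse$ and $\mathrm{Var}\,\ell(Y)$ in the scalar model with prior $\pi$. If $d\to\infty$ and
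\[
\frac{\log n-(\frac12+\iota)d}{\sqrt{vd}}\to t\in[-\infty,\infty]\,,
\qquad\text{then}\qquad \frac{R_n}d\to1-(1-\rho)\,\PP\{\mathcal N(0,1)\le t\}\,.
\]
\end{cor}

Thus, along any sequence of problems with $d\to\infty$, the MLE has excess risk $o(d)$ if and only if the uncovered points carry Fisher information $o(d)$. If $P^*$ is log-concave, so is $\nu$, and $\mathrm{Var}\,\ell(Y)\le Cd$ by~\cite{BobMad11}. The transition then occurs within $O(\sqrt d)$ of $\log n=W(P^*,\nu)$. For example, the prior $\mathcal N(0,\beta I_d)$ requires $n\approx(e(1+\beta))^{d/2}$ observations, and even a point mass requires $e^{d/2}$.

The proof combines two facts, established in Section~\ref{sec:lemmas}. Two Gaussian mixtures have nearly the same score wherever their densities agree up to a power of $d$ (Lemma~\ref{lem:score}). Moreover, the part of a mixture that is shared by many observations can be described with few atoms, so it cannot overfit (Lemma~\ref{lem:compress}). We isolate this part using the flattened kernels
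\[
g_\lambda=\frac{k}{1+\lambda k}\,,\qquad\lambda\ge0\,.
\]
They satisfy $\|g_\lambda\|_\infty=1/(1+\lambda)$, $k/(1+\lambda)\le g_\lambda\le k$, and $\nabla g_\lambda=-zk/(1+\lambda k)^2$. We also use the truncated loss $L(w)=\min(\|w\|^2,32d)$, which satisfies $L(w+w')\le2L(w)+2L(w')$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\hat s=\nabla\log\hat p$ and $s_n=s\1\{np>1\}$, so that $\hat T-T_n=\hat s-s_n$.

\emph{Truncation.} We have $\|\nabla g_\lambda(z)\|\le\|z\|g_\lambda(z)$ and $\|z\|^2\le8d+8de^{-2d}e^{\|z\|^2/4}$. By the Cauchy--Schwarz inequality, any function $U=g_\lambda*P+\tau$ with $\tau\ge0$ therefore satisfies
\begin{equation}\label{eq:tail}
\big(\|\nabla\log U\|^2-8d\big)_+\le8de^{-2d}\,\frac{(e^{\|\cdot\|^2/4}g_\lambda)*P}{U}\,.
\end{equation}
Lemma~\ref{lem:opt}(c) and the identity $\E e^{\|Z\|^2/4}=2^{d/2}$ give $\nu_n(\|\hat s\|^2-8d)_+\le C$ and $\nu(\|s\|^2-8d)_+\le C$. This proves the theorem for bounded $d$, so we may assume that $d$ exceeds a universal constant. Since
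\begin{equation}\label{eq:trunc}
\|w-w'\|^2\le L(w-w')+2(\|w\|^2-8d)_++2(\|w'\|^2-8d)_+\,,
\end{equation}
it suffices to bound $\E\nu_nL(\hat s-s_n)$. We do so separately on $A=\{np>d^{19}\}$ and on its complement.

\emph{High density.} Take $\lambda=0$, $\tau=d^{17}/n$ and $U=\hat p+\tau$. The hypothesis of Lemma~\ref{lem:insample} holds by Lemma~\ref{lem:opt}(c). By Lemma~\ref{lem:opt}(b), the set $\{\hat p<p/d\}$ has $\nu_n$-mass at most $1/d$, so it contributes at most $32$. On the rest of $A$ we have $U\ge p/d$ and $s_n=s=s\1\{p>\tau\}$, and
\[
\|\hat s-\nabla\log U\|=\frac\tau U\|\hat s\|\le\frac{\|\hat s\|}d\,.
\]
Lemma~\ref{lem:insample} now yields $\E\nu_n[L(\hat s-s_n)\1_A]\le C\sqrt d\log d$.

\emph{Low density.} Take $\lambda=d^{17}-1$, $\tau=1/n$ and $U=g_\lambda*\hat P+\tau$. Since $g_\lambda\le k$ and $U\ge d^{-17}\hat p$, Lemma~\ref{lem:opt}(c) for the kernel $k$ bounds the left side of~\eqref{eq:moment} by $d^{17}2^{d/2}\le e^d$. On $A^c$ we have $U\ge1/n\ge d^{-19}p$. Lemma~\ref{lem:insample}, and Lemma~\ref{lem:score} with $Q=0$, give respectively
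\begin{equation}\label{eq:low}
\E\nu_n[L(\nabla\log U-s_n)\1_{A^c}]\le C\sqrt d\log d\,,\qquad \nu[\|s_n\|^2\1_{A^c}]\le C\sqrt d\log d\,.
\end{equation}
It remains to compare $\hat s$ with $\nabla\log U$. For every $z$,
\[
\|\nabla k(z)-\nabla g_\lambda(z)\|\le\|z\|\min\big(1,2\lambda k(z)\big)\,k(z)\le C\sqrt{\log d}\;k(z)\,.
\]
At the observations, $\hat p\ge1/n$ by Lemma~\ref{lem:opt}(a), so $U\le2\hat p$ and $\|\hat s\|\le2\|\nabla\log U\|+C\sqrt{\log d}$. Hence, at these points,
\[
L(\hat s-s_n)\le C\big(L(\nabla\log U-s_n)+\|s_n\|^2+\log d\big)\,,
\]
and~\eqref{eq:low} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Since $\E[Z_i\mid Y_1,\dots,Y_n]=-s(Y_i)$, we have $R_n=\mmse+\E\nu_n\|\hat s-s\|^2$. By Theorem~\ref{thm:main}, the square roots of $\E\nu_n\|\hat s-s\|^2$ and $\nu\|s_n-s\|^2$ differ by at most $Cd^{1/4}\sqrt{\log d}$. As $\nu\|s_n-s\|^2\le d$, the first claim follows.

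For a product prior, $\|s(Y)\|^2/d\to1-\rho$ in $L_1$, and $\ell(Y)$ is a sum of $d$ independent copies of its scalar version. The latter has mean $\frac12+\iota$ and is not constant. It has finite variance, because in the scalar model $\PP\{\ell(Y)>u\}\le\PP\{|Y|>e^{u/2}\}+e^{-u/2}$. The central limit theorem gives the second claim.
\end{proof}

\section{Extensions}

\subsection{A flattened cost}

The term $d/2$ in the threshold arises because the quadratic cost rewards an atom for sitting on an observation, although the true signal is at distance about $\sqrt d$. This reward can be removed. Set
\[
\lambda=\exp\big(d/2-\sqrt{d\log d}\,\big)\,,
\]
let $\tilde P$ maximize $\nu_n\log(g_\lambda*P)$, and put $\tilde T(y)=y+\nabla\log(g_\lambda*\tilde P)(y)$. By~\cite[Proposition~2]{RigWee18}, $\tilde P$ is the entropic projection for the cost $\log(\lambda+e^{\|x-y\|^2/2})$. The problem is still convex, and $\lambda$ depends only on $d$. Let $\tilde R_n$ be the risk of $\tilde T$.

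\begin{thm}\label{thm:flat}
In the model~\eqref{eq:model}, for every $P^*$, $n$ and $d$,
\[
\tilde R_n-\mmse\le C\sqrt d\log d+32\,d\;\PP\Big\{\ell(Y)-\frac d2\ge\log n-C\sqrt{d\log d}\Big\}\,.
\]
\end{thm}

Suppose that $P^*=\pi^{\otimes d}$ and $\log n\sim\alpha d$. For $\iota<\alpha<\iota+\frac12$, the rule $\tilde T$ attains the Bayes risk up to $o(d)$, while the rule based on the correct likelihood achieves nothing.

The usual random coding argument shows that the threshold $\iota$ cannot be lowered without prior knowledge. Take $\alpha<\beta<\iota$, and let $P^*$ be uniform on $K=\lceil e^{\beta d}\rceil$ independent draws from $\pi^{\otimes d}$. By the channel coding theorem, its Bayes risk is $o(d)$ on average. With probability at least $1-n/K$, the draw used by $X_i$ is used by no other signal, and then the other observations are independent of $(X_i,Y_i)$. Every estimator therefore has average risk at least $(1-n/K)\rho d$.

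\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Put $u=g_\lambda*\tilde P$, so that $\tilde R_n-\mmse=\E\nu_n\|\nabla\log u-s\|^2$. By Lemma~\ref{lem:opt}(c), \eqref{eq:tail} and~\eqref{eq:trunc}, we may assume that $d$ is large and replace the squared norm by $L$. Let $\tau=d^{17}/(n(1+\lambda))$ and $U=u+\tau$. Condition~\eqref{eq:moment} holds because $2^{d/2}(1+\lambda)\le e^d$.

We have $g_\lambda(Z)\ge k(Z)/2$ unless $\|Z\|^2<d-2\sqrt{d\log d}$, an event of probability at most $1/d$ by~\eqref{eq:chi}. Since $g_\lambda*P^*(Y)/p(Y)=\E[g_\lambda(Z)/k(Z)\mid Y]$, Markov's inequality gives $\nu\{g_\lambda*P^*<p/4\}\le2/d$. With Lemma~\ref{lem:opt}(b), this yields $\E\nu_n\{u<p/(4d)\}\le3/d$, so this set contributes at most $96$.

On the rest of $A=\{n\lambda p>d^{19}\}$ we have $p>\tau$, $U\ge p/(4d)$ and $\tau/U\le4/d$. As in the high-density step above, Lemma~\ref{lem:insample} bounds its contribution by $C\sqrt d\log d$. The complement of $A$ contributes at most $32d\,\nu(A^c)$.
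\end{proof}

\subsection{Non-Gaussian noise and posterior marginals}\label{sec:general}

Suppose now that $Z$ has independent coordinates with density $f\propto e^{-c}$. We assume that the Fourier transform of $f$ has no zero, that $c$ is locally Lipschitz, nonnegative and vanishes exactly at $0$, and that for some $a>0$,
\[
c(t)\ge a|t|-1/a\,,\qquad|c'(t)|\le(1+|t|)/a\,.
\]
This covers Gaussian, Laplace and logistic noise, and the costs $c(t)=|t|^q$ for $1\le q\le2$.

In this subsection only, let $k(z)=\exp(-\sum_jc(z_j))$, define $p$, $\hat P$, $\hat p$ and $\hat\gamma$ with this kernel, and allow constants to depend on $c$. For a bounded function $\psi:\R\to\R$, let $m_P(y)\in\R^d$ have coordinates
\[
m_{P,j}(y)=\frac1{k*P(y)}\int\psi(y_j-x_j)\,k(y-x)\dd P(x)\,.
\]
As $\psi$ varies, these numbers determine the one-dimensional marginals of the posterior under the prior $P$.

\begin{thm}\label{thm:general}
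The following hold uniformly over $P^*$ and $n$.
\begin{enumerate}
\item[(i)] For every bounded Lipschitz function $\psi$, as $d\to\infty$,
\[
\frac1d\,\E\nu_n\big[\|m_{\hat P}-m_{P^*}\|_1\,\1\{np\ge d^{17}\}\big]\to0\,.
\]
\item[(ii)] $\E\,\hat\gamma\big\{(x,y):np(y)\le1/d,\ \sum_jc(y_j-x_j)>17\log d\big\}\le C/\sqrt d$.
\end{enumerate}
\end{thm}

This gives an all-or-nothing law for deconvolution itself. Let $P^*=\pi^{\otimes d}$ and $\log n\sim\alpha d$. The threshold is again the entropic transport cost of the scalar model, $\alpha^*=\int cf+\iota$. The average of the $d$ one-dimensional marginals of $\hat P$ converges weakly in probability to $\pi$ if $\alpha>\alpha^*$, and to the noisy law $\pi*f$ if $\alpha<\alpha^*$. To see this, write $e^{\mathrm itx_j}=e^{\mathrm ity_j}e^{-\mathrm it(y_j-x_j)}$, integrate against $\hat\gamma$, whose first marginal is $\hat P$, and apply the theorem and the law of large numbers.

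\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $d$ is large. Let $w(t)=\frac a4e^{-a|t|/2}$. The triangle inequality and the lower bound on $c$ give
\[
(e^{-c}*w)(t)\ge e^{-a|t|/2}/C\ge e^{a|t|/2}e^{-c(t)}/C\,.
\]
Applying~\eqref{eq:KKT} with $P=w^{\otimes d}*\hat P$, we obtain
\begin{equation}\label{eq:exptail}
\nu_n\big[(e^{a\|\cdot\|/2}k)*\hat P/\hat p\big]\le C^d\,.
\end{equation}
Moreover, $\|\nabla\log k(z)\|\le(\sqrt d+\|z\|)/a$. These two bounds give the hypotheses of Lemma~\ref{lem:compress}, with a smaller value of $a$, in both of its applications below.

(i) Assume that $|\psi|\le1$ and that $\psi$ is $1$-Lipschitz. Fix $K\ge1$ and let $d\ge4K$. Apply Lemma~\ref{lem:compress} to $\hat P$ with $g=k$, $H(z)=k(z)(1,\psi(z_1),\dots,\psi(z_d))$ and $\tau=d^{17}/n$. The functions
\[
F_Q=\frac1d\|m_Q-m_{P^*}\|_1\,\1\{k*Q\ge p/(2K)\}
\]
take values in $[0,2]$, and $\nu F_Q\le2K\varepsilon_d$ by Lemma~\ref{lem:marginals}. Thus $\E\nu_nF_{\hat Q}\le4K\varepsilon_d+2/d$.

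Discard the observations at which $\hat p<p/K$ or $\delta>1/d$. Their expected proportion is at most $1/K+C/d$. At a remaining observation with $p\ge\tau$, we have $\hat p+\tau\le2K\hat p$, so $\|H*\hat Q-H*\hat P\|\le2K\hat p/d$. Hence $k*\hat Q\ge\hat p/2\ge p/(2K)$ and $\|m_{\hat Q}-m_{\hat P}\|_\infty\le4K/d$. The quantity in (i) is therefore at most $2/K+4K\varepsilon_d+CK/d$. Let $d\to\infty$ and then $K\to\infty$.

(ii) Apply Lemma~\ref{lem:compress} to $\hat P$ with $H=g=k/(1+(d^{17}-1)k)$, so that $\tau=1/n$. Replacing $k$ by $g$ costs at most a factor $d^{17}$ in~\eqref{eq:exptail}. Let $F_Q$ be the indicator of $\{np\le1/d,\ n\,g*Q\ge d^{-1/2}\}$. On this set $k*Q\ge\sqrt d\,p$, so $\nu F_Q\le d^{-1/2}$ and $\E\nu_nF_{\hat Q}\le Cd^{-1/2}$.

Discard the observations at which $F_{\hat Q}=1$ or $\delta>1/d$. Their expected proportion is at most $Cd^{-1/2}$. At a remaining observation with $np\le1/d$, we have $n\,g*\hat P\le2d^{-1/2}$. Hence $g*\hat P/\hat p\le2d^{-1/2}$ by Lemma~\ref{lem:opt}(a). Finally, $g(z)\ge k(z)/2$ when $\sum_jc(z_j)>17\log d$. Given such an observation, the event in (ii) therefore has $\hat\gamma$-probability at most $4d^{-1/2}$.
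\end{proof}

\subsection{Arbitrary data}

We return to the Gaussian kernel and drop the model~\eqref{eq:model}. The effect of sampling on the value of the projection is then to add $1/n$ to the likelihood. For a probability measure $\nu$ on $\R^d$, define
\[
V_n(\nu)=\inf_P\ -\nu\log\Big(k*P+\frac1n\Big)\,.
\]

\begin{thm}\label{thm:value}
If $Y_1,\dots,Y_n$ are independent draws from any probability measure $\nu$ on $\R^d$, then
\[
V_n(\nu)-C\log d\le\E\min_PW(P,\nu_n)\le V_n(\nu)+\log2\,.
\]
\end{thm}

In the model~\eqref{eq:model}, Jensen's inequality gives $\nu\log\frac{k*P+1/n}{p+1/n}\le\log2$ for all $P$. Hence the expected value of the projection is $\E\min(\ell(Y),\log n)+O(\log d)$.

\begin{proof}
The upper bound follows by using $(P+\nu_n)/2$ on the right side of~\eqref{eq:RW}.

The infimum defining $V_n$ is unchanged if subprobability measures are allowed, and it is then attained at some $P^\circ$ by vague compactness. Put $u=k*P^\circ+1/n$ and $D(x)=\nu_n[k(\cdot-x)/u]$. Differentiating in the direction of $\delta_x$ shows that $\E D(x)\le1$. Since $D(x)$ is a sum of independent variables with values in $[0,1]$, we get $\E[e^{D(x)}\mid Y_i]\le e^e$, and hence $\E[D(x)^d\mid Y_i]\le e^ed^d$.

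Let $\theta=1/d$ and $S(y)=\sup_xk(y-x)^\theta D(x)$. For every $x$, we have $\nu_n[k(\cdot-x)^{1+\theta}/(uS)]\le1$. Integrating against $\hat P$ and using Jensen's inequality twice gives
\[
\nu_n\log(uS)\ge\nu_n\log(k^{1+\theta}*\hat P)\ge\nu_n\log\hat p-\frac\theta2\int\|x-y\|^2\dd\hat\gamma\ge\nu_n\log\hat p-\log2\,.
\]
The last step holds because $\int\|x-y\|^2\dd\hat\gamma\le2d\log2$ by Lemma~\ref{lem:opt}(c).

It remains to bound $S$. Fix $y$ and let $x_0$ maximize $G(x)=k(y-x)^\theta D(x)$. The function $\log G(x)+(1+\theta)\|x\|^2/2$ is convex, so $G(x)\ge S(y)k(x-x_0)^{1+\theta}$ for all $x$. Take $y=Y_i$, raise this inequality to the power $d$, integrate over $x$, and take expectations. We obtain $\E S(Y_i)^d\le(1+d)^{d/2}e^ed^d$, so $\E\log S(Y_i)\le C\log d$.
\end{proof}

\section{Additional lemmas}\label{sec:lemmas}

We use the following tail bounds~\cite{LauMas00}, valid for $Z\sim\mathcal N(0,I_d)$ and $x>0$:
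\begin{equation}\label{eq:chi}
\PP\{\|Z\|^2\ge d+2\sqrt{dx}+2x\}\le e^{-x}\,,\qquad\PP\{\|Z\|^2\le d-2\sqrt{dx}\}\le e^{-x}\,.
\end{equation}
The first lemma collects consequences of the classical optimality condition for mixtures~\cite{Lin83}. It holds for any data.

\begin{lemma}\label{lem:opt}
Let $g$ be positive, continuous and vanishing at infinity. Then $\nu_n\log(g*P)$ has a maximizer $P_0$ among probability measures. For any maximizer, $u=g*P_0$ satisfies
\begin{equation}\label{eq:KKT}
\nu_n[g*P/u]\le1\qquad\text{for every probability measure }P\,.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $u(Y_i)\ge\|g\|_\infty/n$ for all $i$;
\item[(b)] $\nu_n\{u<g*P^*/K\}\le1/K$ for all $K>0$;
\item[(c)] if $g=g_\lambda$, then $\nu_n[(e^{\|\cdot\|^2/4}g)*P_0/u]\le2^{d/2}(1+\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A maximizer among subprobability measures exists by vague compactness, and it has mass one by scaling. Differentiating along the segment from $P_0$ to $P$ gives~\eqref{eq:KKT}. For (a), take $P$ to be a point mass. For (b), take $P=P^*$ and use Markov's inequality. For (c), take $P=\mathcal N(0,I_d)*P_0$ and note that
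\[
g_\lambda*\mathcal N(0,I_d)(z)\ge\frac{2^{-d/2}e^{-\|z\|^2/4}}{1+\lambda}\ge\frac{e^{\|z\|^2/4}g_\lambda(z)}{2^{d/2}(1+\lambda)}\,.\qedhere
\]
\end{proof}

The next lemma starts from the identity that governs the decay of divergences along the heat flow, as in de Bruijn's identity and~\cite{Ver10}. The gain from $d$ to $\sqrt d$ arises because the Laplacian of the Gaussian density has $L_1$ norm of order $\sqrt d$.

\begin{lemma}\label{lem:score}
Assume~\eqref{eq:model}. Let $Q$ be a subprobability measure, $\lambda\ge0$, $\tau>0$ and $U=g_\lambda*Q+\tau$. Then
\[
\nu\big[\|\nabla\log U-s\|^2\,\1\{d^{-20}\le U/p\le d^{20}\}\big]\le C\sqrt d\log d\,.
\]
\end{lemma}

\begin{proof}
Let $r_0=d^{-20}$, $r_1=4d^{20}$, $\Lambda=\log(r_1/r_0)$ and
\[
\Phi(r)=\log(1+r/r_0)-\log(1+r/r_1)\,.
\]
This function is increasing and concave, with $\Phi(0)=0$ and $\Phi\le\Lambda$. Hence $0\le\Phi-r\Phi'\le\Lambda$. Moreover, $\Phi'\le\min(1/r,1/r_0)$, and $-r^2\Phi''\ge\frac14-\frac1{25}\ge\frac15$ on $[r_0,r_1/4]$. With $r=U/p$, the chain rule gives
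\begin{equation}\label{eq:laplace}
-r^2\Phi''(r)\,\|\nabla\log U-s\|^2\,p=\Phi'(r)\Delta U+\big(\Phi(r)-r\Phi'(r)\big)\Delta p-\Delta\big(p\,\Phi(r)\big)\,.
\end{equation}

Write $g_\lambda=G(k)$, where $G(x)=x/(1+\lambda x)$ is concave and $0\le xG'(x)\le G(x)$. Since $\Delta k=(\|z\|^2-d)k$, we have for every $t\ge0$
\[
\Delta g_\lambda\le(\|z\|^2-d)_+\,g_\lambda\le tg_\lambda+h_t\,,\qquad\text{where }h_t(z)=(\|z\|^2-d-t)_+\,k(z)\,.
\]
The right side of~\eqref{eq:laplace} is therefore at most
\[
tp+d^{20}\,h_t*Q+\Lambda\,h_0*P^*-\Delta(p\,\Phi(r))\,.
\]

Integrate against $\chi(y/R)$, where $\chi$ is smooth and compactly supported, takes values in $[0,1]$ and equals one near the origin. As $R\to\infty$, the last term vanishes after two integrations by parts, because $p\,\Phi(r)$ is integrable. By Fatou's lemma, one fifth of the quantity to be bounded is at most
\[
t+d^{20}\,\E(\|Z\|^2-d-t)_++\Lambda\,\E(\|Z\|^2-d)_+\,.
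\]
Choose $t=2\sqrt{41d\log d}+82\log d$. Since $\mathrm{Var}\|Z\|^2=2d$, the Cauchy--Schwarz inequality and~\eqref{eq:chi} bound the second term by $\sqrt2$ and the third by $\Lambda\sqrt{2d}$.
\end{proof}

The following lemma combines Maurey's sampling argument~\cite{Pis81} with sample compression~\cite{LitWar86}. We describe atoms relative to the observations and count them without order. This keeps both $\log n$ and the size of the support out of the bounds. For a vector-valued map $H$, $\|\nabla H\|$ denotes the operator norm of its Jacobian.

\begin{lemma}\label{lem:compress}
Fix $a\in(0,1]$ and let $d$ exceed a constant depending only on $a$. Let $Y_1,\dots,Y_n$ be independent with law $\nu$. Let $g:\R^d\to(0,\infty)$ be bounded, let $H:\R^d\to\R^N$, and assume that both are locally Lipschitz and satisfy, almost everywhere,
\[
\|\nabla\log g(z)\|\le\frac{d+\|z\|}a\,,\qquad\|H(z)\|+\|\nabla H(z)\|\le\frac{(d+\|z\|)^2}a\,g(z)\,.
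\]
Put $\tau=d^{17}\|g\|_\infty/n$. Let $P$ be a probability measure depending on the data such that, almost surely,
\[
\nu_n\Big[\frac{(e^{a\|\cdot\|}g)*P}{g*P+\tau}\Big]\le e^{d/a}\,.
\]
Then there is a random subprobability measure $\hat Q$ with the following properties.
\begin{enumerate}
\item[(i)] The function $\delta=\|H*\hat Q-H*P\|/(g*P+\tau)$ satisfies $\E\nu_n\delta\le C/d^2$.
\item[(ii)] For any nonrandom, jointly measurable family of functions $F_Q:\R^d\to[0,B]$ indexed by subprobability measures,
\[
\E\nu_nF_{\hat Q}\le2\sup_Q\nu F_Q+B/d\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=g*P$, $\eta=d^{-7}$ and $\omega(z)=d^5e^{\|z\|/d^2}$. For large $d$ and $\|h\|\le\eta$, the bounds on $g$ and $H$ imply
\begin{equation}\label{eq:lip}
\|H(z+h)\|\le\omega(z)g(z)\,,\qquad\|H(z+h)-H(z)\|\le\eta\,\omega(z)g(z)\,.
\end{equation}
We have $\omega\le ed^5$ on the ball of radius $d^2$. For the remainder $J=(\1\{\|\cdot\|>d^2\}\,\omega g)*P$, the assumption on $P$ gives
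\begin{equation}\label{eq:far}
\nu_n[J/(u+\tau)]\le d^5e^{1-ad^2+d/a}\le d^{-2}\,.
\end{equation}
If $n<d^3$, take $\hat Q=0$. Then (ii) is trivial, and (i) follows from $\|H*P\|\le ed^5\|g\|_\infty+J\le\tau/d^2+J$.

Otherwise, let $m=\lfloor n/d^3\rfloor\ge n/(2d^3)$. Fix an $\eta$-net $\mathcal G$ of the ball of radius $d^2$, with $|\mathcal G|\le(3d^9)^d$. Given the data, draw $x_1,\dots,x_m$ independently from $P$. Discard $x_j$ if it is farther than $d^2$ from every observation. Otherwise, round it to a point $\bar x_j\in\{Y_1,\dots,Y_n\}+\mathcal G$ within distance $\eta$. Let $\hat Q$ put mass $1/m$ at each $\bar x_j$.

To prove (i), condition on the data and fix an observation $y$. Let $\xi_j=H(y-\bar x_j)$ if $\|x_j-y\|\le d^2$, and $\xi_j=0$ otherwise. These vectors are independent and identically distributed. By~\eqref{eq:lip}, their second moment is at most $e^2d^{10}\|g\|_\infty u(y)$, and their mean is within $ed^5\eta\,u(y)$ of $\int_{\|x-y\|\le d^2}H(y-x)\dd P(x)$. The points farther than $d^2$ from $y$ contribute at most $J(y)$ in expected norm to each of $H*\hat Q(y)$ and $H*P(y)$. Therefore, at $y$,
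\[
\E\|H*\hat Q-H*P\|\le ed^5\Big(\sqrt{\|g\|_\infty u/m}+\eta u\Big)+2J\le\frac{2e}{d^2}(u+\tau)+2J\,,
\]
where we used $\|g\|_\infty/m\le2d^{-14}\tau$. Together with~\eqref{eq:far}, this gives (i).

To prove (ii), note that $\hat Q$ is determined by the data and by a multiset of at most $m$ elements of $\{1,\dots,n\}\times\mathcal G$. The number $M$ of such multisets satisfies
\[
\log M=\log\binom{n|\mathcal G|+m}m\le m\log\big(e(1+2d^3|\mathcal G|)\big)\le\frac{Cn\log d}{d^2}\,.
\]
For a fixed multiset, the corresponding measure $Q$ depends on at most $m$ observations. Put $\varepsilon=\sup_Q\nu F_Q$. Conditioning on these observations and using $e^x\le1+2x$ on $[0,1]$ for the others, we get
\[
\E\exp(n\,\nu_nF_Q/B)\le\exp(m+2n\varepsilon/B)\,.
\]
Summing over multisets and applying Jensen's inequality gives $\E\nu_nF_{\hat Q}\le2\varepsilon+B(m+\log M)/n$. This implies (ii) for large $d$.
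\end{proof}

\begin{lemma}\label{lem:insample}
Assume~\eqref{eq:model}, and let $d$ exceed a universal constant. Let $\lambda\ge0$ and $\tau=d^{17}/(n(1+\lambda))$. Let $P$ be a probability measure depending on the data, put $U=g_\lambda*P+\tau$, and suppose that almost surely
\begin{equation}\label{eq:moment}
\nu_n\big[(e^{\|\cdot\|^2/4}g_\lambda)*P/U\big]\le e^d\,.
\end{equation}
Then
\[
\E\nu_n\big[L\big(\nabla\log U-s\1\{p>\tau\}\big)\,\1\{U\ge d^{-19}p\}\big]\le C\sqrt d\log d\,.
\]
\end{lemma}

\begin{proof}
For a subprobability measure $Q$, put $U_Q=g_\lambda*Q+\tau$ and
\[
F_Q=L\big(\nabla\log U_Q-s\1\{p>\tau\}\big)\,\1\{U_Q\ge d^{-20}p\}\,.
\]
We first show that $\nu F_Q\le C\sqrt d\log d$, by splitting $\R^d$ into three regions.
\begin{itemize}
\item On $\{p\le\tau/d\}$, we have $F_Q\le\sqrt{32d}\,\|\nabla U_Q\|/\tau$ and $\|\nabla U_Q\|\le(\|\cdot\|k)*Q$. This region contributes at most $\sqrt{32d}\;\E\|Z\|/d\le6$.
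\item The region $\{g_\lambda*Q>dp\}$ has $\nu$-mass at most $1/d$ and contributes at most $32$.
\item Elsewhere $U_Q\le2dp$, so
\[
F_Q\le2\|\nabla\log U_Q-s\|^2\1\{d^{-20}\le U_Q/p\le2d\}+2\|s\|^2\1\{1\le\tau/p\le d\}\,.
\]
Lemma~\ref{lem:score} bounds the integrals of both terms, the second with the zero measure in place of $Q$.
\end{itemize}

Now apply Lemma~\ref{lem:compress} with $g=g_\lambda$, $H=(g,\nabla g)$ and $a=1/3$. Its hypotheses hold because $\|\nabla g\|\le\|z\|g$, $\|\nabla^2g\|\le(1+3\|z\|^2)g$ and $\|z\|\le1+\|z\|^2/4$. Part (ii) gives $\E\nu_nF_{\hat Q}\le C\sqrt d\log d$. By part (i) and Markov's inequality, the observations with $\delta>d^{-1/2}$ contribute at most $32d\cdot Cd^{-3/2}\le C$.

At the other observations, $U_{\hat Q}\ge U/2$ and
\[
\|\nabla\log U_{\hat Q}-\nabla\log U\|\le2d^{-1/2}(1+\|\nabla\log U\|)\,.
\]
There, the integrand in the statement is at most $2F_{\hat Q}+16(1+\|\nabla\log U\|^2)/d$. Finally, $\nu_n\|\nabla\log U\|^2\le Cd$ by~\eqref{eq:tail} and~\eqref{eq:moment}.
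\end{proof}

The last lemma is the counterpart of Lemma~\ref{lem:score} for general noise. In place of Tweedie's formula it uses Wiener's theorem~\cite{Wie32}: if $f\in L_1(\R)$ has a Fourier transform with no zero, then $\{w*f:w\in L_1(\R)\}$ is dense in $L_1(\R)$.

\begin{lemma}\label{lem:marginals}
In the setting of Section~\ref{sec:general}, there is a sequence $\varepsilon_d\to0$, depending only on $f$ and $\psi$, such that for every $P^*$ and every nonzero subprobability measure $Q$,
\[
\frac1d\,\nu\Big[\min\Big(1,\frac{k*Q}p\Big)\|m_Q-m_{P^*}\|_1\Big]\le\varepsilon_d\,.
\]
\end{lemma}

\begin{proof}
Rescale $k$ to be the probability density $f^{\otimes d}$. Put $q=k*Q$, $\theta=q/(p+q)$ and $\Phi=pq/(p+q)\ge\min(p,q)/2$. Given $\epsilon>0$, choose a nonzero $w\in L_1(\R)$ with $\|w*f-\psi f\|_{L_1}\le\epsilon$, and let $b=|w|/\|w\|_{L_1}$. Denote by $A_j$ and $B_j$ the convolutions with $w$ and $b$ in the $j$th variable.

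For all $y$ and $y'$,
\[
\theta(y)^2p(y')+(1-\theta(y))^2q(y')=\Phi(y')+(p+q)(y')\,(\theta(y)-\theta(y'))^2\,.
\]
Take $y'=y-te_j$, where $e_j$ is the $j$th basis vector, and integrate against $b(t)\dd t\dd y$. Using also the case $y'=y$, we obtain
\[
E_j:=\iint b(t)\,(p+q)(y')\,(\theta(y)-\theta(y'))^2\dd t\dd y=\int\theta^2(B_jp-p)+(1-\theta)^2(B_jq-q)\,.
\]
Hence $\sum_jE_j\le2\|\sum_j(B_jk-k)\|_{L_1}=2d\beta_d$, where
\[
\beta_d=\E\Big|\frac1d\sum_{j=1}^d\frac{b*f}f(\zeta_j)-1\Big|
\]
and $\zeta_1,\dots,\zeta_d$ are independent with density $f$. Since $f>0$, each summand has mean one, so $\beta_d\to0$ by the law of large numbers in $L_1$.

Next, $\Phi\,(m_{P^*,j}-m_{Q,j})=\theta\,p\,m_{P^*,j}-(1-\theta)\,q\,m_{Q,j}$. By the choice of $w$, this function is within $2\epsilon$ in $L_1$ of
\[
\theta A_jp-(1-\theta)A_jq=\int w(t)\,(p+q)(y')\,(\theta(y)-\theta(y'))\dd t\,.
\]
By the Cauchy--Schwarz inequality, the latter has $L_1$ norm at most $\|w\|_{L_1}\sqrt{2E_j}$. Averaging over $j$ gives
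\[
\frac1d\int\min(p,q)\,\|m_Q-m_{P^*}\|_1\le4\epsilon+4\|w\|_{L_1}\sqrt{\beta_d}\,.
\]
The infimum of the right side over $\epsilon$ does not depend on $P^*$ or $Q$, and it tends to zero as $d\to\infty$.
\end{proof}

\begin{thebibliography}{GGMT26}

\bibitem[BBBM24]{BirBonBor24} G.~Biroli, T.~Bonnaire, V.~de~Bortoli, and M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications}, 15, 2024.

\bibitem[BM11]{BobMad11} S.~Bobkov and M.~Madiman. Concentration of the information in data with log-concave distributions. \emph{Ann. Probab.}, 39, 2011.

\bibitem[BM24]{BirMez24} G.~Biroli and M.~M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

\bibitem[GCB$^+$19]{GenChiBac19} A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e. Sample complexity of Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem[GGMT26]{GhoGunMuk26} S.~Ghosh, A.~Guntuboyina, S.~Mukherjee, and H.-S. Tran. Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196, 2026.

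\bibitem[GPC18]{GenPeyCut18} A.~Genevay, G.~Peyr\'e, and M.~Cuturi. Learning generative models with Sinkhorn divergences. In \emph{AISTATS}, 2018.

\bibitem[HK08]{HarKon08} M.~Harrison and I.~Kontoyiannis. Estimation of the rate-distortion function. \emph{IEEE Trans. Inform. Theory}, 54, 2008.

\bibitem[HSW26]{HanSheWu26} Y.~Han, Y.~Shen, and Y.~Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

\bibitem[HV93]{HanVer93} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem[JZ09]{JiaZha09} W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37, 2009.

\bibitem[KW56]{KieWol56} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, 27, 1956.

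\bibitem[Lin83]{Lin83} B.~Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11, 1983.

\bibitem[LM00]{LauMas00} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.

\bibitem[LW86]{LitWar86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.

\bibitem[MN19]{MenNil19} G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. In \emph{NeurIPS}, 2019.

\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, \'Ecole polytechnique, 1980--1981.

\bibitem[Rob50]{Rob50} H.~Robbins. A generalization of the method of maximum likelihood: estimating a mixing distribution (abstract). \emph{Ann. Math. Statist.}, 21, 1950.

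\bibitem[RS22]{RigStr22} P.~Rigollet and A.~Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.

\bibitem[RW18]{RigWee18} P.~Rigollet and J.~Weed. Entropic optimal transport is maximum-likelihood deconvolution. \emph{C. R. Math.}, 356, 2018. arXiv:1809.05572.

\bibitem[SG20]{SahGun20} S.~Saha and A.~Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.}, 48, 2020.

\bibitem[SGS25]{SolGunSen25} J.~Soloff, A.~Guntuboyina, and B.~Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. R. Stat. Soc. Ser. B}, 87, 2025.

\bibitem[Ver10]{Ver10} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem[Wie32]{Wie32} N.~Wiener. Tauberian theorems. \emph{Ann. of Math.}, 33, 1932.

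\bibitem[YENM23]{YanEckNut23} Y.~Yang, S.~Eckstein, M.~Nutz, and S.~Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. In \emph{NeurIPS}, 2023.

\end{thebibliography}
\end{document}
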